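# Sharp convergence of uniform random compression for Green's functions in arbitrary media

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast a kernel matrix can be compressed from uniformly random rows and columns. Let $G$ be a Green's function of an elliptic operator in $\mathbb R^d$ whose coefficients are only bounded and measurable. We show that $K$ uniform samples around the targets and sources reproduce a far-field block with entrywise error $\exp(-c(K/\log K)^{1/(d-1)})$. Up to the logarithm, this is the rate of the multipole expansion of the Coulomb kernel, although the algorithm knows only the ellipticity constant of the medium. In three dimensions the rate is sharp, logarithm included. Randomness is also essential there: the best fixed set of $K$ points has worst-case error $\exp(-\Theta(K^{1/3}))$. For the Helmholtz equation in an arbitrary medium, $O(k^{d-1}\log^2k)$ samples suffice at most wave numbers $k$. For static kernels we also give a hierarchical summation method, with error and complexity bounds for arbitrary point sets.

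## 1 Introduction

Many computations in potential theory and wave scattering reduce to sums

$$E_i=\sum_{j=1}^N G(\mathbf r_i,\mathbf r'_j)\,q_j,\qquad i=1,\dots,N,\tag{1}$$

where $G$ is a Green's function and $q_j$ are source strengths. The fast multipole method [11] and the $\mathscr H$-matrix technique [12] avoid the quadratic cost of (1) by replacing far-field blocks with matrices of low rank. For the Coulomb kernel in $\mathbb R^d$, a multipole expansion with $O(p^{d-1})$ terms has accuracy $e^{-p}$. Kernel-independent variants [9, 25] replace the expansion by values of the kernel at fixed nodes.

In a layered or otherwise heterogeneous medium, $G$ may have neither a usable formula nor bounded derivatives. Its far field is still of low rank. For bounded measurable coefficients, Bebendorf and Hackbusch [1] obtained rank $O(p^{d+1})$, and Ma [19] obtained $O(p^d)$. Recently Hauck, Ma and Peterseim [13] proved that local solutions can be approximated from spaces of the optimal dimension $O(p^{d-1})$. These spaces depend on the medium, and the results do not say how to find them from a few values of $G$. The recovery methods of [2, 23] use products with the solution operator, which is what (1) asks us to compute.

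Random sampling is a natural way to find such spaces. General guarantees require sampling probabilities adapted to the matrix or function space [6, 15], and estimating these probabilities takes passes over the matrix [5]; see [20] for kernel matrices. Chiu and Demanet [4] analyzed uniform sampling under an incoherence assumption. That approach loses a power of $p$ even for the Laplacian. Harmonic polynomials of degree $p$ on a ball span a space of dimension of order $p^{d-1}$, but their leverage function reaches order $p^d$.

Chen and Cai [3] proposed a hierarchical random compression method (HRCM) that samples every far-field block uniformly, with layered media as one motivation. Their error bound decays algebraically in the sample number $K$. They left open the convergence rate in $K$ and in the number of realizations, and the treatment of large wave numbers.

In this paper we find the rate of uniform sampling for a modified HRCM. Samples are drawn from cubes twice as wide as the target and source cubes, and are combined by the regularized skeleton formula of [4]. We prove that $K=O(p^{d-1}\log p)$ samples give accuracy $e^{-p}$ in every medium. For the Helmholtz equation, $O(p^{d-1}\log^2p)$ samples suffice when $p\ge k$, outside a small set of wave numbers. At $p=k$ this is far less than one sample per wavelength cell. In three dimensions we also determine what other choices of points can achieve, in the worst case over the medium.

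| Choice of $K$ sample points | Error |
|---|---|
| uniform in the target cube itself | at least $K^{-C}$ |
| best fixed set in the doubled cube | $\exp(-\Theta(K^{1/3}))$ |
| uniform in the doubled cube | $\exp(-\Theta(\sqrt{K/\log K}))$ |

No other sampling distribution chosen independently of the medium improves the last line.

The upper bound tracks a log-determinant that measures what the samples have not yet resolved. It combines Li's trace argument for harmonic functions of polynomial growth [17] with the information-gain argument from Gaussian process regression [24]. The new ingredient is a recursion that couples the two across nested cubes. It does not use unique continuation, which fails for these equations, and it does not use the rank bounds above. The lower bounds exploit that failure, adapting constructions of Pliś [22], Miller [21] and Filonov [8].

Section 2 describes the kernels and the algorithm, and Section 3 proves the convergence rate. Section 4 treats general point sets. Section 5 constructs the worst-case media, and Section 6 concludes.

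## 2 Random compression for well-separated sources and targets

Let $d\ge2$, $Q_r=(-r,r)^d$ and $Q(x,\rho)=x+Q_\rho$. For a closed cube $T$, let $T^*$ be the open concentric cube of twice the side. Two cubes $T,S$ of equal side are *well separated* if their centers are at least three side lengths apart in the norm $|\cdot|_\infty$. In Sections 2 and 3 we scale the side to $2$, so that $T^*$ and $S^*$ are translates of $Q_2$.

### 2.1 Kernels with a mean value property

**Definition 2.1.** Let $V\subset L^2(Q_2)$ be a linear space of continuous functions, and let $C_0,\Lambda\ge1$. Consider the following conditions on all $u\in V$:

$$|u(x)|^2\le C_0\rho^{-d}\int_{Q(x,\rho)}|u|^2\qquad\text{if }Q(x,\rho)\subset Q_2,\ k\rho\le1,\tag{2}$$

$$\int_{Q_r}|u|^2\le\Lambda^2h^{-4}\int_{Q_{r+h}\setminus Q_r}|u|^2\qquad\text{if }1\le r<r+h\le2,\ kh\le1.\tag{3}$$

The space is *static* if (2) holds with $k=0$. It is of *wave type* if (2) and (3) hold with some $k\ge1$. A bounded kernel $G$ on $T^*\times S^*$ is static, or of wave type, if the span of the functions $G(\cdot,y)$ and the span of the functions $G(x,\cdot)$ both are, after translation.

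Let $\mathcal A_\lambda$ be the set of measurable real symmetric matrix fields with $\lambda I\preceq A(x)\preceq\lambda^{-1}I$.

**Example One.** For $A\in\mathcal A_\lambda$, weak solutions of $\operatorname{div}(A\nabla u)=0$ are Hölder continuous and satisfy (2) with $k=0$ and $C_0=C_0(d,\lambda)$. This is the De Giorgi–Nash–Moser theorem [10, Theorems 8.17 and 8.22]. Hence the Green's functions of this operator are static on well-separated interior cubes.

**Example Two.** Let $\mathcal Lu=-\operatorname{div}(A\nabla u)-k^2bu$, where $b$ is measurable and $\lambda\le b\le\lambda^{-1}$. The same theorem, rescaled, gives (2) for solutions of $\mathcal Lu=0$.

To check (3), let $\omega_j^2$ be the Dirichlet eigenvalues of $-b^{-1}\operatorname{div}(A\nabla\cdot)$ on $Q_2$, and put $g=\min_j|k-\omega_j|$. Since $|\omega_j^2-k^2|/\omega_j\ge g$, expansion in eigenfunctions gives
$$\|v\|_{L^2}\le Cg^{-1}\|\mathcal Lv\|_{H^{-1}},\qquad v\in H_0^1(Q_2).$$
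Take $v=\chi u$, where $\chi$ drops from $1$ to $0$ in the middle third of the shell $Q_{r+h}\setminus Q_r$. For every test function $\varphi$,
$$\langle\mathcal L(\chi u),\varphi\rangle=\int A\nabla\chi\cdot(u\nabla\varphi-\varphi\nabla u).\tag{4}$$
By Caccioppoli's inequality, this functional has norm at most $Ch^{-2}\|u\|_{L^2(Q_{r+h}\setminus Q_r)}$. So (3) holds with $\Lambda=C(1+1/g)$.

Since $\omega_j\ge cj^{1/d}$, the series $\sum_j\omega_j^{-d-1}$ converges. Thus, for every medium and every $0<\eta\le1$, we may take $\Lambda=Ck^{d+1}/\eta$ for all $k\ge1$ outside a set of measure $O(\eta)$. No nontrapping assumption is needed.

### 2.2 The compression algorithm

For lists of points $X$ and $Y$, write $G(X,Y)$ for the corresponding matrix of kernel values.

**Algorithm 1 (random skeleton compression).** The input consists of cubes $T,S$, a sample number $K$ and a threshold $\tau>0$.

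1. Draw $K$ independent uniform points $X$ in $T^*$ and $K$ independent uniform points $Y$ in $S^*$.
2. Compute the SVD of $Z=G(X,Y)$. Form $Z_\tau$ by discarding the singular values that are at most $\tau$, and let $Z_\tau^+$ be its pseudoinverse.
3. Return $\tilde G(x,y)=G(x,Y)\,Z_\tau^+\,G(X,y)$ for $x\in T$, $y\in S$.

A block with $N_T$ targets and $N_S$ sources needs $K(N_T+N_S)+K^2$ kernel values. The targets and sources may be arbitrary. If they are themselves independent uniform points in a region containing $T^*$ and $S^*$, then $X$ and $Y$ can be chosen among them. In that case the algorithm reads only entries of the given matrix.

## 3 Analysis of the algorithm for well-separated sets

In this section, constants depend only on $d$ and $C_0$. For $0<\delta\le1/2$ put
$$\nu=\begin{cases}\log(p/\delta)&\text{in the static case,}\\ \log(\Lambda p)\log(p/\delta)&\text{in the wave case,}\end{cases}$$
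and assume throughout that $p\ge\max\{3,k,\nu\}$.

### 3.1 A sampling inequality

**Theorem 1.** *Let $V$ be static or of wave type. Let $x_1,\dots,x_K$ be independent uniform points in $Q_2$, where $K\ge Cp^{d-1}\nu$. With probability at least $1-\delta$, every $u\in V$ satisfies*
$$\max_{[-1,1]^d}|u|\le e^{-p}\|u\|_{L^2(Q_2)}+e^{C\nu}\Big(\sum_{i=1}^K|u(x_i)|^2\Big)^{1/2}.\tag{5}$$

It suffices to prove this for finite-dimensional $V$, with constants independent of the dimension. Indeed, take increasing finite-dimensional subspaces with dense union. The corresponding events decrease, so their intersection has probability at least $1-\delta$. By (2), point values are continuous in the $L^2$ norm, so (5) extends to $V$.

Let $\phi(x)$ be the column vector formed by an orthonormal basis of $V$. Each $u\in V$ equals $v^*\phi$ for a vector $v$ with $|v|=\|u\|_{L^2(Q_2)}$. For a positive definite matrix $P$, a set $D\subset Q_2$ and $w>0$, define
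$$M(D)=\int_D\phi\phi^*,\qquad \sigma_P(x)=\phi(x)^*P^{-1}\phi(x)=\max_{v\ne0}\frac{|v^*\phi(x)|^2}{v^*Pv},$$
$$F_P(D,w)=\log\frac{\det(P+wM(D))}{\det P}=\int_0^w\operatorname{tr}\big[(P+tM(D))^{-1}M(D)\big]\,dt.$$
Both $\sigma_P$ and $F_P$ decrease as $P$ increases, and $F_P$ increases with $D$ and $w$. The matrix $P$ will record the samples drawn so far.

**Lemma 1.** (a) *Suppose that $Q(x,\rho(x))\subset D$ and $k\rho(x)\le1$ for every $x\in D'$. Then*
$$F_P(D',2w)\le F_P(D,w)+\int_{D'}\min\{2w\sigma_P(x),\,2C_0\rho(x)^{-d}\}\,dx.$$
(b) *For $m\ge2$ and all $w>0$, we have $F_I(Q_{7/4},w)\le A_0w^{2/m}$, where $A_0=C(1+k)^dm^{d+1}$.*

*Proof.* (a) Let $R=P+wM(D)$. Concavity of $\log\det$ gives
$$\log\det(P+2wM(D'))\le\log\det(R+2wM(D'))\le\log\det R+2w\int_{D'}\sigma_R.$$
Now $\sigma_R\le\sigma_P$, and (2) gives $w\sigma_R(x)\le C_0\rho(x)^{-d}$.

(b) By (2), $\sigma_I\le C(1+k)^d$ on $Q_{15/8}$. Hence $F_I(Q_{15/8},w)\le C(1+k)^dw$, which settles the case $w\le1$. For $w>1$ let $j=\lceil\log_2w\rceil$. Start from $Q_{15/8}$ with weight $2^{-j}w$, and apply (a) $j$ times with $\rho=1/(8j+k)$, reducing the radius by $1/(8j)$ each time. This gives $F_I(Q_{7/4},w)\le C(1+k)^dj^{d+1}$. Finally, $(j/m)^{d+1}\le C2^{2j/m}\le2Cw^{2/m}$. $\square$

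The next lemma multiplies the weight by $2^m$ while shrinking the cube by $2\Delta$. Averaging over the intermediate cubes makes the coefficient $a$ grow like $m^{d-1}$ rather than $m^d$.

**Lemma 2.** *Let $5/4\le r-2\Delta<r\le7/4$. For all $P$ and $w$,*
$$F_P(Q_{r-2\Delta},w)\le F_P(Q_r,2^{-m}w)+\int_{Q_r}a(x)\log\Big(1+\frac{\Gamma w\sigma_P(x)}{a(x)}\Big)dx\tag{6}$$
*in each of the following cases. In both, $a\ge1$.*

(a) *$V$ is static, $m$ is a positive integer, $\Gamma=6$, and*
$$a(x)=12\cdot4^dC_0\,m^{d-1}(\Delta+r-|x|_\infty)^{-d}.$$

(b) *$V$ is of wave type, $m=s\ell$ with positive integers $s,\ell$, and $h=\Delta/(s(4\ell+1))$ satisfies $kh\le1$ and $\Lambda^2h^{-4}\le2^\ell$. Here $\Gamma=12\cdot2^\ell$, $a=24C_0h^{-d}/s$ on $Q_r\setminus Q_{r-2\Delta}$, and $a=1$ on $Q_{r-2\Delta}$.*

*Proof.* We use the inequality
$$\sum_{j\ge0}\min\{2^{-j}t,\alpha\}\le6\alpha\log(1+t/\alpha).\tag{7}$$
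It holds because the sum is at most $2t$ for $t\le\alpha$, and at most $\alpha(3+\log_2(t/\alpha))$ otherwise. Let $\xi$ be uniform in $[0,\Delta]$.

(a) Put $h=\Delta/m$, $r_j=r-\xi-jh$ and $\rho_j(x)=r_{j-1}-|x|_\infty$. Then $x\in Q_{r_j}$ exactly when $\rho_j(x)>h$. Applying Lemma 1(a) along $Q_{r_0}\supset\dots\supset Q_{r_m}$ gives
$$F_P(Q_{r-2\Delta},w)-F_P(Q_r,2^{-m}w)\le\sum_{j=1}^m\int_{Q_r}\min\{2^{j-m}w\sigma_P,\ 2C_0\rho_j^{-d}\mathbf 1_{\rho_j>h}\}.$$
For fixed $x$, the mean of $\rho_j^{-d}\mathbf 1_{\rho_j>h}$ over $\xi$ is at most
$$\Delta^{-1}\int_h^\infty\rho^{-d}\,d\rho\le m^{d-1}\Delta^{-d}.$$
We use this bound when $r-|x|_\infty\le3\Delta$. Otherwise we use $\rho_j\ge r-2\Delta-|x|_\infty\ge(\Delta+r-|x|_\infty)/4$. In both cases the second argument of the minimum has mean at most $a(x)/6$. The mean of a minimum is at most the minimum of the means, so (7) gives (6).

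(b) Put $H=(4\ell+1)h=\Delta/s$. For a radius $t$ with $r-2\Delta+H\le t\le r$, consider the shells
$$D_j=Q_{t-jh}\setminus Q_{t-H+jh},\qquad 0\le j\le2\ell.$$
If $x\in D_j$, then $Q(x,h)\subset D_{j-1}$. The last shell has thickness $h$, so (3) gives $M(Q_{t-H})\preceq2^\ell M(D_{2\ell})$. By Lemma 1(a), for any $w'>0$,
$$F_P(Q_{t-H},2^\ell w')\le F_P(D_{2\ell},4^\ell w')\le F_P(Q_t,w')+\sum_{j=1}^{2\ell}\int_{Q_t\setminus Q_{t-H}}\min\{2^jw'\sigma_P,\,2C_0h^{-d}\}.$$
Add these inequalities for $t=r-\xi-iH$ and $w'=2^{i\ell-m}w$, where $0\le i<s$. All the shells lie in $Q_r\setminus Q_{r-2\Delta}$, and a fixed point belongs to the $i$-th one with probability at most $1/s$. After averaging, the integrand with indices $(i,j)$ is therefore at most $\min\{2^{i\ell+j-m}w\sigma_P,\,a/12\}$. The exponents $i\ell+j-m$ are at most $\ell$, and each value occurs at most twice. Again (7) gives (6). $\square$

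The integral in (6) has exactly the form that random samples control.

**Lemma 3.** *Let $a\ge1$ be bounded and measurable on $D\subset Q_{7/4}$. Let $\Pi$ be a Poisson process on $D$ with intensity $16a$, and put $P'=P+W\sum_{x\in\Pi}\phi(x)\phi(x)^*$. For $0<t\le W$,*
$$\mathbb E\int_Da\log\Big(1+\frac{t\sigma_{P'}}a\Big)\le\frac1{16}F_P(D,16t).$$

*Proof.* Let $P_\Pi=P+\sum_{x\in\Pi}\frac t{a(x)}\phi(x)\phi(x)^*$. Then $P_\Pi\preceq P'$ and $\mathbb EP_\Pi=P+16tM(D)$.

Add the points one at a time. Adding $x$ to a current matrix $R$ increases $\log\det$ by $\log(1+t\sigma_R(x)/a(x))$, and $R\preceq P_{\Pi\setminus\{x\}}$. Thus
$$\log\frac{\det P_\Pi}{\det P}\ge\sum_{x\in\Pi}\log\Big(1+\frac{t\,\sigma_{P_{\Pi\setminus\{x\}}}(x)}{a(x)}\Big).$$
By Jensen's inequality, the left side has mean at most $F_P(D,16t)$. The Mecke formula [16, Theorem 4.1] states that
$$\mathbb E\sum_{x\in\Pi}f(x,\Pi\setminus\{x\})=\mathbb E\int_D16a(x)f(x,\Pi)\,dx$$
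for $f\ge0$. Apply it to the right side and use $\sigma_{P_\Pi}\ge\sigma_{P'}$. $\square$

*Proof of Theorem 1.* We first choose the parameters. Fix $C_3\ge1$ such that $2^{C_3p/4}\ge C_0(4+p)^de^{2p}$ for all $p\ge3$. For a large constant $C_4$, set
$$n=\lceil C_4\log(p/\delta)\rceil,\qquad\Delta=\frac1{4n},\qquad D_i=Q_{7/4-2i\Delta}\quad(0\le i\le n).$$
In the static case let $m=7+\lceil C_3p/n\rceil$. In the wave case let
$$\ell=\lceil C_4\log(\Lambda p)\rceil,\qquad s=2+\lceil C_3p/(n\ell)\rceil,\qquad m=s\ell.$$
Since $\nu\le p$, both choices give $C_3p\le nm\le(C_3+12C_4^2)p$. In the wave case also $k\le16nm\le1/h\le20nm$.

Thus $m$ and $1/h$ are bounded by fixed powers of $C_4p$, whereas $2^n\ge(p/\delta)^{C_4\log2}$ and $2^\ell\ge(\Lambda p)^{C_4\log2}$. We can therefore fix $C_4$ so that the hypotheses of Lemma 2 hold and
$$16\Gamma\le2^m,\qquad A_02^{-n/2}\le\delta/4.\tag{8}$$

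Let $a_i$ be the function that Lemma 2 provides for the pair $D_i\subset D_{i-1}$, extended by zero outside $D_{i-1}$. In the static case,
$$\sum_ia_i\le Cm^{d-1}\Delta^{-d}\sum_{j\ge0}(1+2j)^{-d}\le Cn(nm)^{d-1}.$$
In the wave case the shells are disjoint, so $\sum_ia_i\le n+Ch^{1-d}n\ell$. In both cases
$$\sum_{i=1}^na_i(x)\le Cp^{d-1}\nu\qquad\text{for all }x.\tag{9}$$

Next we derive the recursion. Let $\Pi_1,\dots,\Pi_n$ be independent Poisson processes with intensities $16a_i$. Put $w_*=2^{nm/4}$, $W=(16\Gamma)^nw_*$, and
$$P_0=I,\qquad P_i=P_{i-1}+W\sum_{x\in\Pi_i}\phi(x)\phi(x)^*,\qquad f_i(w)=\mathbb EF_{P_i}(D_i,w).$$
Apply (6) with $P=P_i$. Bound its first term using $P_i\succeq P_{i-1}$, and its second term by Lemma 3, conditionally on $P_{i-1}$. For $\Gamma w\le W$ we obtain
$$f_i(w)\le f_{i-1}(2^{-m}w)+\tfrac1{16}f_{i-1}(16\Gamma w).\tag{10}$$
It follows by induction that
$$f_i(w)\le2^{-i}A_0w^{2/m}\qquad\text{for }0<w\le(16\Gamma)^{-i}W.$$
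The case $i=0$ is Lemma 1(b). In the inductive step, the two terms of (10) contribute the factors $1/4$ and $(16\Gamma)^{2/m}/16\le1/4$.

In particular $f_n(w_*)\le A_02^{-n/2}\le\delta/4$. By Markov's inequality, $F_{P_n}(Q_{5/4},w_*)\le\log2$ with probability at least $1-\delta/2$. On this event $w_*M(Q_{5/4})\preceq P_n$, which means that
$$\int_{Q_{5/4}}|u|^2\le w_*^{-1}\|u\|_{L^2(Q_2)}^2+(16\Gamma)^n\sum_i\sum_{x\in\Pi_i}|u(x)|^2\qquad(u\in V).$$
Now use (2) with $\rho=1/(4+k)$, the choice of $C_3$, and $n\log(16\Gamma)\le C\nu$. This gives (5) for the points of $\bigcup_i\Pi_i$.

Finally we pass to uniform samples. By (9), we can add an independent Poisson process so that the union has constant intensity on $Q_2$ and mean size $K/2$. This union can be realized as the first $K'$ points of an independent uniform sequence, where $K'$ is Poisson with mean $K/2$. We have $\mathbb P(K'>K)\le(e/4)^{K/2}\le\delta/2$, and additional points preserve (5). $\square$

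### 3.2 Error of the compressed kernel

**Theorem 2.** *There are constants $C_1,C_2$ with the following property. Let $G$ be static or of wave type, with $|G|\le G_*$ on $T^*\times S^*$. Run Algorithm 1 with*
$$K=\lceil C_1p^{d-1}\nu\rceil,\qquad\tau=e^{-C_2p}G_*.$$
*Then, with probability at least $1-2\delta$,*
$$\sup_{x\in T,\ y\in S}|G(x,y)-\tilde G(x,y)|\le e^{-p}G_*.$$

*Proof.* Let $t$ be a large constant. Replacing $p$ by $tp$ multiplies $\nu$ by at most $(1+\log t)^2\le t$. So for $C_1=Ct^d$, Theorem 1 applies on both cubes with $tp$ in place of $p$. Assume that both conclusions hold. The coefficient of the sample norm in (5) is then at most $B=\exp(C(1+\log t)^2p)$.

Fix $x\in T$ and $y\in S$. By (5) and the Hahn–Banach theorem on $L^2(T^*)\oplus\mathbb C^K$, there is a vector $\alpha$ with $|\alpha|\le B$ such that
$$|u(x)-\alpha^{\mathsf T}u(X)|\le e^{-tp}\|u\|_{L^2(T^*)}$$
for all $u=G(\cdot,y')$ with $y'\in S^*$. There is a corresponding vector $\beta$ for $y$.

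Take $C_2=t/2$. Since $K\le C(tp)^d$, for large $t$ we have $2^d\sqrt Ke^{-tp}G_*\le\tau$. Consequently
$$G(x,Y)=\alpha^{\mathsf T}Z+e_1^{\mathsf T},\qquad G(X,y)=Z\beta+e_2,\qquad G(x,y)=\alpha^{\mathsf T}G(X,y)+e_0,$$
with $|e_0|,|e_1|,|e_2|\le\tau$. Substitution gives
$$G(x,y)-\tilde G(x,y)=\alpha^{\mathsf T}(Z-Z_\tau)\beta+\alpha^{\mathsf T}(I-ZZ_\tau^+)e_2-e_1^{\mathsf T}Z_\tau^+Z\beta-e_1^{\mathsf T}Z_\tau^+e_2+e_0.$$
Here $\|Z-Z_\tau\|_2\le\tau$ and $\|Z_\tau^+\|_2\le1/\tau$, while $ZZ_\tau^+$ and $Z_\tau^+Z$ are orthogonal projections. The error is at most $5B^2\tau$. This is below $e^{-p}G_*$ once $t$ is large. $\square$

For static kernels and fixed $\delta$, the error is therefore at most
$$G_*\exp\big(-c(K/\log K)^{1/(d-1)}\big).\tag{11}$$
For Example Two with $\Lambda\le k^{O(1)}$ and $k$ large, $O(k^{d-1}\log^2k)$ samples give error $e^{-k}G_*$. For comparison, the far-field rank in three-dimensional free space is already $k^{2+o(1)}$ at fixed accuracy [7].

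## 4 Hierarchical compression for general data sets

Let $d\ge3$ and $A\in\mathcal A_\lambda$, and let $G$ be the Green's function of $-\operatorname{div}(A\nabla\cdot)$ on $\mathbb R^d$. Constants may now depend on $d$ and $\lambda$. By [18],
$$c|x-y|^{2-d}\le G(x,y)\le C|x-y|^{2-d}.\tag{12}$$
The targets and sources are arbitrary points of the unit cube, and coincident pairs are omitted from (1). Let $L\ge2$ be a level at which every dyadic cube contains at most one target. If the targets are at least $N^{-O(1)}$ apart, we may take $L=O(\log N)$.

### 4.1 The recursive algorithm

We keep the single downward pass of [3], starting with $T$ and $S$ equal to the unit cube.

**Algorithm 2 (hierarchical random compression).** For dyadic cubes $T,S$ of the same level:

1. If $\min\{N_T,N_S\}\le K$, evaluate the block directly.
2. Otherwise, if $T$ and $S$ are well separated, apply Algorithm 1.
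3. Otherwise, recurse on all pairs of children of $T$ and $S$.

### 4.2 Accuracy and efficiency

**Theorem 3.** *Let $0<\varepsilon,\delta\le1/4$. Algorithm 2 can be run with*
$$K=O\Big(\log^{d-1}\frac L{\varepsilon\delta}\cdot\log\frac{L\log(1/\varepsilon)}\delta\Big)$$
*so that, for each $i$, with probability at least $1-\delta$,*
$$|E_i-\tilde E_i|\le\varepsilon\sum_jG(\mathbf r_i,\mathbf r'_j)|q_j|\qquad\text{for all }q\in\mathbb R^N.\tag{13}$$
*It uses $O(NKL)$ kernel values and $O(NK^2L)$ operations for setup. Each product then takes $O(NKL)$ operations. If $\delta=1/4$, the componentwise median of $N_s$ independent realizations satisfies (13) for all $i$ with probability at least $1-Ne^{-N_s/8}$.*

*Proof.* The recursion ends by level $L$. The parents of a visited pair are not well separated, so the centers of the pair are at most five side lengths apart. Each target or source therefore belongs to at most $11^d(L+1)$ visited blocks. By (12), on each compressed block we may choose $G_*$, from the side length alone, so that $G_*\le C\min_{T\times S}G$.

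Apply Theorem 2 with $p=C\log(L/(\varepsilon\delta))$ and with $\delta/(2\cdot11^d(L+1))$ in place of $\delta$. A union bound shows that, with probability at least $1-\delta$, every entry in row $i$ has relative error at most $\varepsilon$. This implies (13).

Each direct or compressed block uses $O(K(N_T+N_S))$ kernel values, and as many operations per product. An SVD, counted as $O(K^3)$ operations, is computed only when $N_T>K$. Summing over the blocks gives the stated costs.

The median fails at $i$ only if at least half of the realizations fail there. By Hoeffding's inequality, this has probability at most $e^{-N_s/8}$. $\square$

## 5 Worst-case media

Let $d=3$, $T=[-1,1]^3$ and $S=T+6e_3$, and let $G$ be as in Section 4. For a finite set $X\subset T^*$ define
$$e_A(X)=\sup_{x\in T}\ \inf_{\alpha}\ \sup_{y\in S}|G(x,y)-\alpha^{\mathsf T}G(X,y)|.$$
This is a lower bound for the error of every method that forms linear combinations of the sampled rows, even with full knowledge of $G$.

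**Theorem 4.** *There is an absolute constant $\lambda_0>0$ such that the following hold for each fixed $\lambda\le\lambda_0$ and all large $K$.*

(i) *For every probability distribution on $T^*$ there is $A\in\mathcal A_\lambda$ such that $K$ independent samples satisfy $e_A(X)\ge\exp(-C\sqrt{K/\log K})$ with probability at least $9/10$.*

(ii) *For every set $X\subset T^*$ of $K$ points there is $A\in\mathcal A_\lambda$ with $e_A(X)\ge\exp(-CK^{1/3})$. A regular grid attains $e_A(X)\le\exp(-cK^{1/3})$ for all $A\in\mathcal A_\lambda$.*

(iii) *There is $A\in\mathcal A_\lambda$ such that $K$ independent uniform points in $T$ satisfy $e_A(X)\ge K^{-C}$ with probability at least $9/10$.*

The proof uses solutions that reach $T$ through a thin tube and vanish outside it.

### 5.1 Solutions supported in a tube

Call $(u,J)$ an *elliptic pair* if $u$ is locally Lipschitz, $J$ is a locally bounded vector field with $\operatorname{div}J=0$, and
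$$J\cdot\nabla u\ge c(|J|^2+|\nabla u|^2)\qquad\text{a.e.}$$
Such a pair is a quasiharmonic field in the sense of [14]. It yields a solution of $\operatorname{div}(A\nabla u)=0$, as follows. Put $A=I$ where $\nabla u=0$, and elsewhere put
$$A=I-\frac{\nabla u\,\nabla u^{\mathsf T}}{|\nabla u|^2}+\frac{JJ^{\mathsf T}}{J\cdot\nabla u}.$$
Then $A\nabla u=J$, and the ellipticity constant of $A$ depends only on $c$.

The next construction alternates between two directions of oscillation at increasing frequencies, as in [21, 22]. Compactly supported eigenfunctions were built in a related way in [8]. Here we need an equation without a zeroth-order term, and a solution that tolerates changes in the width of the tube.

**Lemma 4.** *Use cylindrical coordinates $(r,\theta,z)$ on $\mathbb R^3$. There are an integer $\mu$, a number $0<\gamma\le1/2$, an elliptic pair $(U,J)$ vanishing for $r\ge2$, and a Lipschitz function $\zeta$ on $\{r<2\}$, such that*
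$$|\zeta-z|\le1,\qquad|U||\nabla\zeta|\le C|\nabla U|,\qquad|U|+|\nabla U|\le Ce^{\gamma z},$$
*and $U(r,0,0)=(2-r)^\mu$ for $1\le r\le2$.*

*Proof. Step 1: a solution vanishing at $s=0$.* Regard $(s,\theta,z)$, with $0<s\le1$, as Cartesian coordinates. Choose a nonnegative $\beta\in C_c^\infty((1/2,2))$ such that the functions $\beta_j(s)=\beta(2^js)$, $j\ge0$, sum to one on $(0,1]$. At each $s$, at most two consecutive $\beta_j$ are nonzero, and $\beta_0=1$ near $s=1$.

Put $f_j=s^\mu\beta_j$ and $k_j=\mu2^j$. Let $t_j=\theta$ for even $j$ and $t_j=z$ for odd $j$. Define
$$u_0=\sum_jf_j\cos k_jt_j,\qquad\psi=\sum_j\frac{f_j'}{k_j}\sin(k_jt_j)\,e_s\times e_{t_j},$$
$$J_0=\operatorname{curl}\psi=\sum_j\Big(f_j'\cos(k_jt_j)\,e_s-\frac{f_j''}{k_j}\sin(k_jt_j)\,e_{t_j}\Big).$$
With $E=\mu s^{\mu-1}$, on the support of $\beta_j$ we have
$$f_j'=E(\beta_j+O(1/\mu)),\qquad k_jf_j=2^js\,E\beta_j,\qquad\frac{f_j''}{k_j}=\frac E{2^js}(\beta_j+O(1/\mu)).$$
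Hence $|u_0|+|\psi|+|\nabla u_0|+|J_0|\le CE$, and
$$J_0\cdot\nabla u_0=E^2\Big[\Big(\sum_j\beta_j\cos k_jt_j\Big)^2+\sum_j\beta_j^2\sin^2k_jt_j+O(1/\mu)\Big].\tag{14}$$

Let $\mathcal Z$ be the set where $1/4\le\beta_j\le3/4$ and $|\sin k_jz|\le1/2$ for some odd $j$. The main term in the bracket of (14) is at least the squared difference of the odd and even weights. It is also at least $\beta_j^2\sin^2k_jz$ for odd $j$. So it is at least $1/64$ outside $\mathcal Z$.

On $\mathcal Z$ both active weights are at least $1/4$. There $J_0$ is obtained from $\nabla u_0$ by a diagonal matrix whose entries are $1$ and
$$f_j''/(k_j^2f_j)=(2^js)^{-2}(1+O(1/\mu))$$
for the two active indices $j$. Fix $\mu$ large. Then $(u_0,J_0)$ is an elliptic pair, and $J_0\cdot\nabla u_0\ge E^2/100$ outside $\mathcal Z$.

*Step 2: growth along the axis.* Let $g$ be the continuous function that vanishes on $[-\pi/6,\pi/6]$, is affine on $[\pi/6,5\pi/6]$, and satisfies $g(t+\pi)=g(t)+\pi$. Put
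$$\zeta=z+\sum_{j\text{ odd}}\min\{1,4\beta_j(s)\}\Big(\frac{g(k_jz)}{k_j}-z\Big).$$
Since $|g(t)-t|\le\pi/6$, the function $\zeta$ is Lipschitz and $|\zeta-z|\le1$. It equals $z$ near $s=1$ and vanishes at $z=0$. It takes only countably many values on $\mathcal Z$, so $\nabla\zeta=0$ a.e. there.

Define $U=e^{\gamma\zeta}u_0$ and $J=\operatorname{curl}(e^{\gamma\zeta}\psi)$. Then
$$\nabla U=e^{\gamma\zeta}(\nabla u_0+\gamma u_0\nabla\zeta),\qquad J=e^{\gamma\zeta}(J_0+\gamma\nabla\zeta\times\psi).$$
The added terms in parentheses vanish on $\mathcal Z$ and are $O(\gamma E)$ elsewhere. For small fixed $\gamma$, therefore, $(U,J)$ is an elliptic pair and $|U||\nabla\zeta|\le C|\nabla U|$. Both $U$ and $e^{\gamma\zeta}\psi$ extend by zero to locally Lipschitz functions across $s=0$. Thus the pair extends by zero to $s\le0$.

*Step 3: closing the cylinder.* The pair is $2\pi$-periodic in $\theta$. Set $r=2-s$, and take $(-J_s/r,\ J_\theta,\ J_z/r)$ as the cylindrical components of the flux. This gives an elliptic pair on $\{r>1\}$. At $r=1$ its value is $e^{\gamma z}\cos\mu\theta$, and its radial flux is $-\mu e^{\gamma z}\cos\mu\theta$.

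Choose a smooth positive function $f$ on $(0,1]$ with $f=r^\mu$ near $0$, $f(1)=1$ and $f'(1)=-\mu$. For $r\le1$ put $\zeta=z$, $U=e^{\gamma z}f(r)\cos\mu\theta$, and $J=\operatorname{diag}(1,a_\theta,a_z)\nabla U$ in the cylindrical frame. Here $a_z$ is a constant and
$$a_\theta(r)=\frac{r^2(f''+f'/r+a_z\gamma^2f)}{\mu^2f}.$$
This choice makes $\operatorname{div}J=0$. Near the axis $a_\theta=1+a_z\gamma^2r^2/\mu^2$. So for large $a_z$, the function $a_\theta$ is bounded above and below by positive constants. The value and radial flux match at $r=1$. Finally, $|U|=|\partial_zU|/\gamma$ for $r<1$, which gives the required inequality there. $\square$

We now bend the cylinder and vary its width. Points are written as $x=(x',z)$ with $x'\in\mathbb R^2$.

**Lemma 5.** *There are absolute constants $\lambda_0>0$ and $0<\eta\le1/8$ with the following property. Let $\mathbf c:\mathbb R\to\mathbb R^2$ be $1$-Lipschitz, with $\mathbf c(z)\in[-1/2,1/2]^2$ for $z\ge5$. Let $\rho:\mathbb R\to(0,1/8]$ be $\eta$-Lipschitz, and put*
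$$\mathcal T=\{(x',z):|x'-\mathbf c(z)|<2\rho(z)\}.$$
*Suppose that $x_0=(\mathbf c(0)+(2-s)\rho(0)e_1,\,0)\in T$ for some $0<s\le1$. Then there is a coefficient field on $\mathcal T$, with ellipticity constant $\lambda_0$, such that every extension $A\in\mathcal A_{\lambda_0}$ satisfies*
$$e_A(X)\ge c\,s^\mu\exp\Big(-\int_0^7\frac{dz}{\rho(z)}\Big)\qquad\text{whenever }X\cap\mathcal T=\emptyset.\tag{15}$$

*Proof.* Let $z(t)$ solve $dz/dt=\rho(z)$ with $z(0)=0$, and put $\tilde\rho(t)=\rho(z(t))$. Then $\log\tilde\rho$ is $\eta$-Lipschitz. Write the pair of Lemma 4 in coordinates $(y,t)\in\mathbb R^2\times\mathbb R$, and define
$$\Phi(y,t)=\big(\mathbf c(z(t))+\tilde\rho(t)y,\ z(t)\big),\qquad v\circ\Phi=\frac{\rho(0)}{\tilde\rho(\zeta)}\,U,$$
with $v=0$ outside $\mathcal T$. The map $\Phi$ is a locally bi-Lipschitz homeomorphism. Its derivative is $\tilde\rho R$, where $R$ is a shear with bounded entries for $|y|\le2$. The Piola transform of $\rho(0)J$, namely
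$$\hat J\circ\Phi=\rho(0)\tilde\rho(t)^{-2}RJ,$$
is divergence free. Since $|U||\nabla\zeta|\le C|\nabla U|$,
$$(\nabla v)\circ\Phi=\frac{\rho(0)}{\tilde\rho(t)\tilde\rho(\zeta)}R^{-\mathsf T}\big(\nabla U+O(\eta)|\nabla U|\big).$$
Also $\tilde\rho(\zeta)$ is comparable to $\tilde\rho(t)$. Hence, for small $\eta\le\gamma/4$, $(v,\hat J)$ is an elliptic pair with an absolute constant. This defines $A$ on $\mathcal T$, and $v$ solves $\operatorname{div}(A\nabla v)=0$ on $\mathbb R^3$ for every extension. Moreover
$$v(x_0)=s^\mu,\qquad\sup_S|v|\le C\exp\Big(\int_0^7\frac{dz}{\rho}\Big),$$
and $v$ and $\nabla v$ decay exponentially as $z\to-\infty$.

Let $\chi(z)$ be a smooth cutoff equal to $1$ for $z\le11/2$ and $0$ for $z\ge13/2$. Then $\chi v\in H^1(\mathbb R^3)$, and (4) gives Green's representation
$$v(x)=\int A\nabla\chi\cdot\big(v\,\nabla_yG(x,y)-G(x,y)\nabla v\big)\,dy,\qquad x\in T^*.$$
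The integrand is supported in $[-3/4,3/4]^2\times[11/2,13/2]$, which lies in the interior of $S$.

For any $\alpha$, the function $w(y)=G(x_0,y)-\alpha^{\mathsf T}G(X,y)$ solves the equation in $S$. Since $v$ vanishes on $X$, Caccioppoli's inequality for $v$ and $w$ gives
$$s^\mu=\Big|\int A\nabla\chi\cdot(v\nabla w-w\nabla v)\Big|\le C\sup_S|v|\,\sup_S|w|.$$
This proves (15). $\square$

### 5.2 Proof of Theorem 4

(i) For an even integer $n$, take $n^2$ disjoint vertical tubes with $\rho=1/(8n)$, centered on a grid of spacing $1/n$ in $[-1/2,1/2]^2$. Use the coefficients of Lemma 5 in each tube, and put $A=I$ elsewhere.

At least $M=n^2/2$ of the tubes have sampling probability at most $1/M$. Choose $n$ of order $\sqrt{K/\log K}$ so that $K\le\frac12M\log M$. For large $K$, the expected number of tubes containing no sample is at least $M(1-1/M)^K\ge M^{1/3}$. The events that two disjoint tubes are empty are negatively correlated. By Chebyshev's inequality, some tube is empty with probability at least $1-M^{-1/3}$. Then (15) with $s=1$ gives $e_A(X)\ge ce^{-56n}$.

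(ii) Let $\operatorname{dist}_1(x)=\min\{1,\operatorname{dist}(x,X)\}$. Splitting the integral at distance $K^{-1/3}$ from $X$ gives
$$\int_{[-1/2,1/2]^2\times[0,7]}\frac{dx}{\operatorname{dist}_1(x)}\le7K^{1/3}+K\int_{|x|<K^{-1/3}}\frac{dx}{|x|}\le CK^{1/3}.$$
Hence there is $\mathbf c\in[-1/2,1/2]^2$ whose vertical line misses $X$ and satisfies
$$\int_0^7\frac{dz}{\operatorname{dist}_1(\mathbf c,z)}\le CK^{1/3}.$$
The tube around this line with $\rho(z)=\eta\operatorname{dist}_1(\mathbf c,z)$ misses $X$. Now (15) with $s=1$ gives the lower bound.

For the upper bound, let $X$ be a grid in $T^*$ with spacing $h$ of order $K^{-1/3}$. The interior Hölder estimate gives a constant $C'$ such that every solution satisfies
$$\sup_{Q_r}|u|\le\max_X|u|+\tfrac12\sup_{Q_{r+C'h}}|u|\qquad(r+C'h\le2).$$
Iteration gives $\sup_T|u|\le2\max_X|u|+2^{-c/h}\sup_{T^*}|u|$. The Hahn–Banach argument of Theorem 2, together with (12), then gives $e_A(X)\le C2^{-c/h}$.

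(iii) Take $\rho=1/8$. Let $\mathbf c(z)=(-5/4+1/(8K),\,0)$ for $z\le1$ and $\mathbf c(z)=0$ for $z\ge5$, with $\mathbf c$ affine in between. The tube meets $T$ only where $x_1<-1+1/(8K)$. All $K$ samples therefore miss it with probability at least $15/16$. Apply (15) with $s=1/K$, for which $x_0=(-1,0,0)\in T$. $\square$

## 6 Conclusion and discussion

Uniform sampling in a neighborhood of the targets and sources compresses the Green's function of any uniformly elliptic scalar medium at the rate (11). The sample number exceeds the length of a multipole expansion by only a factor of order $\log\log(1/\varepsilon)$. In three dimensions, Theorem 4 shows that this factor cannot be removed for independent, identically distributed samples. It also shows that the enlarged neighborhood is needed, and that every fixed set of nodes has a worse exponent.

The analysis assumes exact arithmetic, and the constants have not been optimized. The lower bounds use anisotropic coefficients in three dimensions, so better rates may hold in the plane or for restricted classes of media. For Helmholtz kernels we have bounded the number of samples per block; near-linear summation at high frequency would also require fast application of the compressed blocks. Elliptic systems with rough coefficients need not satisfy (2), and remain open.
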